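# Apple Tasting under a Fixed Prior: The Cube-Root Regret of Thompson Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In logistic apple tasting a learner classifies items in sequence, and sees the true class only of those it assigns to class 1. The known Bayesian regret bounds for arbitrary contexts grow as $\sqrt T$. We ask how large the regret can be when the prior is held fixed at a Gaussian and only the sequence of contexts is unfavourable. If the two kinds of error have different costs, the answer for Thompson Sampling (TS) is
$$\Theta\big(T^{1/3}(d\log\log T)^{2/3}\big)$$
in every dimension $2\le d\le\log T$. No policy improves on the order $d^{2/3}T^{1/3}$, although $O(d\log T)$ is attainable when all classes are revealed. Traditional Information Directed Sampling (IDS) has the same rate as TS. The tunable variant of IDS, which has been recommended for this problem, has worst-case regret $\Omega(\sqrt T)$ for every value of its tuning parameter.

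**Keywords:** Apple Tasting, Partial Monitoring, Thompson Sampling, Information Directed Sampling, Bayesian Regret

## 1 Introduction

Many screening decisions can be checked in only one direction. An inspector learns whether a product is faulty by inspecting it, and learns nothing about the products waved through. Helmbold et al. (2000) called this the apple tasting problem. Grant and Leslie (2021) gave it a Bayesian treatment, with a logistic model for the classes and a fixed, arbitrary sequence of feature vectors.

Their regret bound has order $\sqrt{dT\log T}$. This guards against problems in which nearly every item lies very close to the classification boundary. Their algorithms, however, use Gaussian priors. Under such a prior the boundary is in a random position, and a sequence fixed in advance usually cannot stay close to it.

A sequence can still *pass through* the boundary, wherever it is. Consider a production line that slowly deteriorates, so that inspection is at first unprofitable and later profitable. A learner who sees every class locates the changeover long before it happens. An apple taster must pay for that knowledge. A window of width $\epsilon$ before the changeover holds about $\epsilon T$ items, which locate it to within $(\epsilon T)^{-1/2}$. The two widths agree at $\epsilon=T^{-1/3}$, suggesting regret $\epsilon^2T=T^{1/3}$.

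This paper asks whether such drift is the worst that a sequence can do against a Gaussian prior. We find that it nearly is, and determine exactly how much worse a sequence can be for TS.

### 1.1 Logistic Contextual Apple Tasting

The contexts $x_1,\dots,x_T\in\mathbb R^d$ are deterministic, with Euclidean norm at most $S$, where $S\ge1$. The parameter is $\theta^*\sim N(0,I_d)$. Any other centred Gaussian prior reduces to this one by a change of variables, with $S^2$ bounding the prior variance of each logit.

Given $\theta^*$, the classes $Y_t$ are independent and $\mathrm{Bernoulli}(\sigma(x_t^\top\theta^*))$, where $\sigma(u)=(1+e^{-u})^{-1}$. In round $t$ the learner chooses $A_t\in\{0,1\}$. It observes $Y_t$ only if $A_t=1$, in which case we say the item is *tasted*. Tasting costs $1$ if $Y_t=0$ and $l_{11}$ if $Y_t=1$. Not tasting costs $0$ if $Y_t=0$ and $l_{01}$ if $Y_t=1$.

Let $r=l_{01}-l_{11}>0$ and $\tau=-\log r$, and call $v_t=x_t^\top\theta^*-\tau$ the *margin* of item $t$. Tasting reduces the expected loss by $G(v_t)$, where $G(v)=(1+r)\sigma(\tau+v)-1$. The function $G$ has the sign of $v$, and
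$$c\min(|v|,1)\le|G(v)|\le C\min(|v|,1).\tag{1}$$
Throughout, $c,C,\epsilon_0,T_0$ are positive constants depending only on $r$ and $S$. The values of $c$ and $C$ may change between occurrences.

Write $\mathbb E_{t-1}$ and $\mathbb P_{t-1}$ for conditioning on the history before round $t$. The posterior regrets of the two actions are $\Delta_t(0)=\mathbb E_{t-1}G(v_t)_+$ and $\Delta_t(1)=\mathbb E_{t-1}G(v_t)_-$. A policy $\varphi$ that tastes with probability $p_t$ has Bayesian regret
$$BR(T,\varphi)=\mathbb E\sum_{t=1}^T\bar\Delta_t,\qquad\bar\Delta_t=(1-p_t)\Delta_t(0)+p_t\Delta_t(1).$$
Our object of study is $BR^*(T,\varphi)$, the supremum of $BR(T,\varphi)$ over context sequences.

The two main policies are TS and traditional IDS (Russo and Van Roy, 2018), with
$$p_t^{TS}=\mathbb P_{t-1}(v_t>0),\qquad p_t^{IDS}=\min\Big(1,\frac{\Delta_t(0)}{|\Delta_t(1)-\Delta_t(0)|}\Big).$$
The second formula is derived by Grant and Leslie (2021). Both policies use the exact posterior.

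### 1.2 Related Literature

The bound of Grant and Leslie (2021) assumes that TS tastes frequently. Neu et al. (2022) obtain $\tilde O(\sqrt{dT})$ Bayesian regret for two-armed logistic contextual bandits without such an assumption. Bae and Lee (2026) obtain this order in the frequentist setting without context diversity. Zhu et al. (2026) sharpen the dependence on a Gaussian prior in linear bandits, again at rate $\sqrt T$.

Faster rates are known under restrictions on the contexts. For a fixed action set, smooth priors give polylogarithmic Bayesian regret (Lai, 1987; Atsidakou et al., 2023). For one-armed bandits with i.i.d. covariates, Goldenshluger and Zeevi (2009) obtain logarithmic regret. They assume a margin condition, and that the informative arm is optimal with probability bounded away from zero. Neither line of work covers drift.

The closest upper bounds are the margin bounds for selective sampling of Dekel et al. (2012). These have the form $\epsilon T_\epsilon+\tilde O(d/\epsilon)$, where $T_\epsilon$ counts the items within $\epsilon$ of the boundary. The same balance gives our preliminary bound, of order $T^{1/3}(d\log T)^{2/3}$. Its logarithm comes from the elliptical potential argument, which Li et al. (2019) showed to be tight using geometrically growing contexts. Most of our work goes into showing that here $\log T$ can be replaced by $\log\log T$, and by nothing smaller.

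For noise-free classes, one-sided feedback is known to be polynomially more costly than full feedback (Helmbold et al., 2000; Raman et al., 2024). Our separation concerns the noisy logistic model, where the minimax exponent is $1/2$ under both kinds of feedback.

### 1.3 Motivations and Contributions

The question is prompted by two features of Grant and Leslie (2021). One of their simulations lets the contexts drift towards the boundary. They also observe that $p_t^{IDS}$ ignores how informative an item is, and for that reason recommend a tunable variant. Our results describe the worst-case effect of both features.

- We bound the regret of TS and traditional IDS by $CT^{1/3}(d\log(d\log T))^{2/3}$ on every sequence (Theorem 1). No condition on the frequency of tasting or the diversity of the contexts is needed.
- We construct a sequence on which both policies incur $cT^{1/3}(d\log\log T)^{2/3}$, and one on which every policy incurs $cd^{2/3}T^{1/3}$ (Theorem 2). With full feedback the regret is $O(d\log T)$ (Proposition 6).
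- We show that tunable IDS has worst-case regret at least $c\sqrt T$, however it is tuned (Theorem 3).

Section 2 gives the upper bound, Section 3 the lower bounds, and Section 4 the result on tunable IDS.

## 2 Bayesian Regret of Thompson Sampling

We make one assumption, on the losses alone. Remark 1 shows that it cannot simply be dropped.

**Assumption 1 (Unequal Error Costs).** $r\ne1$, or equivalently $\tau\neq0$.

**Theorem 1.** *Under Assumption 1, for all $d\ge1$ and $T\ge16$, TS and traditional IDS satisfy*
$$BR^*(T,\varphi)\le C\,T^{1/3}\big(d\log(d\log T)\big)^{2/3}.$$

Section 2.1 collects the tools, and Section 2.2 gives the proof.

### 2.1 Preliminaries

Rounds with $x_t=0$ cause neither policy any regret, and we ignore them. The first three propositions are proved in Appendix A. The first says that the prior supplies a margin condition for each item.

**Proposition 1.** *Under Assumption 1, if $\|x\|\le S$ and $\theta\sim N(b,I_d)$ with $\|b\|\le2S$, then $\mathbb P(|x^\top\theta-\tau|\le\eta)\le C\eta$ for all $\eta>0$.*

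Let $m_t$ and $s_t$ be the posterior mean and standard deviation of $v_t$ before round $t$. The Hessian of the negative log-posterior, evaluated at the true parameter, is
$$H_t=I_d+\sum_{i<t}A_i\,\sigma'(x_i^\top\theta^*)\,x_ix_i^\top.$$
Define $w_t=(x_t^\top H_t^{-1}x_t)^{1/2}$ and $\xi_t=H_t^{-1}x_t/w_t$. Then
$$x_t^\top\xi_t=w_t,\qquad\|\xi_t\|^2+\sum_{i<t}A_i\,\sigma'(\tau+v_i)(x_i^\top\xi_t)^2=1.\tag{2}$$
Thus $\xi_t$ is a direction which changes the margin of item $t$ by $w_t$, but about which the tasted items say little.

**Proposition 2.** *In every round $s_t\le S$, and:*

1. *for TS and traditional IDS, $\bar\Delta_t\le C\min\{p_t(|m_t|+s_t),\ s_te^{-|m_t|/(2s_t)}\}$;*
2. *$\mathbb P_{t-1}(|v_t-m_t|\le3s_t,\ w_t\ge s_t/8)\ge1/2$.*

The next result is a version of the eluder dimension bound for linear functions (Russo and Van Roy, 2013). We need its denominator, which is large when $b$ is much smaller than $a$.

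**Proposition 3.** *Let $a,b,D>0$. Suppose $z_1,\dots,z_n$ and $\zeta_1,\dots,\zeta_n$ in $\mathbb R^d$ satisfy, for every $j$,*
$$\|z_j\|\le D,\qquad\|\zeta_j\|\le1,\qquad z_j^\top\zeta_j\ge a,\qquad\sum_{i<j}(z_i^\top\zeta_j)^2\le b^2.$$
*Then*
$$n\le Cd\,\frac{\log(2+D/\min(a,b))}{\log(1+a^2/b^2)}.$$

The regret is governed by the number of tasted items that are both near the boundary and uncertain,
$$N(\delta,\eta)=\#\{t:A_t=1,\ |v_t|\le\eta,\ w_t\ge\delta\}.$$
For Section 3 we also need a measure of how much a policy explores far below the boundary,
$$Q=\mathbb E\sum_{t=1}^TA_t\min\big((v_t)_-,1\big)^2.$$

**Proposition 4.** *Let $0<\epsilon\le\epsilon_0$, $\ell=\log(1/\epsilon)$ and $\delta_k=2^k\epsilon$. Under Assumption 1, TS and traditional IDS satisfy the following on every sequence:*

1. $BR(T,\varphi)\le C(\epsilon^2T+d\ell/\epsilon)$;
2. $BR(T,\varphi)\le C(\epsilon^2T+d/\epsilon)+C\sum_{k\ge1:\,2^k\le\ell^2}k\delta_k\,\mathbb EN(\delta_k/16,\ell^3\epsilon)$;
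3. $Q\le d\exp(C\sqrt{\log T})$ *for $T\ge T_0$.*

The proof is in Appendix B.

### 2.2 Proof of Theorem 1

Put $L=d\log T$ and $\epsilon=(d\log L/T)^{1/3}$, so that the claimed bound is $C\epsilon^2T$. It is trivial if $\epsilon>\epsilon_0$, so assume $\epsilon\le\epsilon_0$.

Since $d\log L\ge1$, we have $T\ge\epsilon^{-3}$. Hence $d\ell\le L$, and we may take $\ell$ and $L$ as large as we wish by decreasing $\epsilon_0$. Also $\epsilon^3T\le L^2$. Let $\eta=\ell^3\epsilon$, which we may assume is at most $\min(1,|\tau|/2)$. By Proposition 4(2), it suffices to prove
$$\mathbb EN(\delta,\eta)\le Cd\,\delta^{-2}\log L\qquad\text{for }\epsilon/8\le\delta\le\ell^2\epsilon.\tag{3}$$

Proposition 3 alone gives (3) with $\ell$ in place of $\log L$. The improvement comes from the following effect. Suppose two items near the boundary have noticeably different contexts. Then, with high probability, the earlier one is accompanied by many items on the profitable side that carry the same information, and the learner has tasted most of these.

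**Thinning.** Let $\kappa=\min_{|v|\le2S}\sigma'(\tau+v)$. For the analysis only, *mark* each round with probability $\rho=\kappa\delta^2/8$, independently of everything else. Define
$$\Sigma_t=\sum_i(x_i^\top\xi_t)^2,\quad\text{summed over marked }i<t\text{ with }A_i=1\text{ and }|v_i|\le2S.$$
Let $\mathcal T$ be the set of marked rounds that are counted by $N(\delta,\eta)$ and have $\Sigma_t\le\delta^2/4$.

Condition on $\theta^*$ and the whole run of the policy. By (2), $\Sigma_t$ has mean at most $\rho/\kappa=\delta^2/8$, and it does not involve the mark of $t$. Markov's inequality therefore gives $\mathbb E|\mathcal T|\ge\frac\rho2\,\mathbb EN(\delta,\eta)$. So (3) follows once we show
$$\mathbb E|\mathcal T|\le Cd\log L.\tag{4}$$

Every member of $\mathcal T$ before $t$ is included in $\Sigma_t$. Proposition 3, applied to the pairs $(x_t,\xi_t)$ with $a=\delta$ and $b=\delta/2$, thus shows that always
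$$|\mathcal T|\le Cd\ell\le CL.\tag{5}$$

**Few profitable items are missed.** Let $B$ count the marked rounds with $v_t>0$ and $A_t=0$. Such a round either has $v_t\le\epsilon$ or incurs regret at least $c\epsilon$. Since $\rho\le L^4\epsilon^2$, Propositions 1 and 4(1) give
$$\mathbb EB\le C\rho\big(\epsilon T+BR(T,\varphi)/\epsilon\big)\le CL^6.$$
Hence the event $\mathcal G=\{B\le L^7,\ \|\theta^*\|\le L\}$ fails with probability at most $C/L$. By (5), its failure contributes at most $C$ to $\mathbb E|\mathcal T|$.

**Items near the boundary are replicated.** Say that a set $E$ of rounds *controls* round $i$ if
$$x_ix_i^\top\preceq\epsilon^4I_d+\sum_{j\in E}x_jx_j^\top.$$
The following statement does not involve the policy. It is proved in Appendix C.

**Proposition 5.** *Fix the marks, a round $t$, and $\Lambda\ge L^{40}$. There is an event $\mathcal B_{t,\Lambda}$, of conditional probability at most $CL^6\Lambda^{-1/2}$ given $v_t$, outside which the following holds. Every marked $i<t$ with $|v_i|\le\eta$ and $\operatorname{dist}(x_i,\mathbb Rx_t)\ge\Lambda\epsilon$ is controlled by each of $\lceil\sqrt\Lambda\rceil$ disjoint sets of marked rounds $j<t$ with $0<v_j\le2S$.*

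Let $\Lambda_0=L^{40}$ and $\Lambda_{n+1}=\Lambda_n^2$. Form $\mathcal T'$ by deleting from $\mathcal T$ each round $t$ for which some $\mathcal B_{t,\Lambda_n}$ occurs. By Proposition 1, the expected number deleted is at most
$$T\cdot\rho\cdot C\eta\cdot CL^6\sum_{n\ge0}\Lambda_n^{-1/2}\le C\epsilon^3T\,L^{13}L^{-20}\le C.$$

We claim that on $\mathcal G$, for $i<t$ in $\mathcal T'$ and $n\ge1$,
$$\|x_i-x_t\|\ge\Lambda_n\epsilon\quad\Longrightarrow\quad|x_i^\top\xi_t|\le\delta\Lambda_n^{-1/8}.\tag{6}$$

To see this, write $x_i=\alpha x_t+y$ with $y\perp x_t$. Taking inner products with $\theta^*$ gives
$$(\alpha-1)(\tau+v_t)=v_i-v_t-y^\top\theta^*.$$
Since $|\tau+v_t|\ge|\tau|/2$, it follows that $\|x_i-x_t\|\le C(\eta+L\|y\|)$. For large $L$, the hypothesis of (6) therefore forces $\|y\|\ge\Lambda_{n-1}\epsilon$.

Proposition 5 now supplies at least $\Lambda_n^{1/4}$ disjoint sets that control $i$. At most $L^7\le\Lambda_n^{1/4}/2$ of them contain an untasted round. The others consist of rounds included in $\Sigma_t$, so one of them contributes at most $\delta^2\Lambda_n^{-1/4}/2$ to that sum. Consequently
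$$(x_i^\top\xi_t)^2\le\epsilon^4+\tfrac12\delta^2\Lambda_n^{-1/4}\le\delta^2\Lambda_n^{-1/4},$$
where the last step uses $\Lambda_n\le2S/\epsilon$ and $\delta\ge\epsilon/8$. This proves (6).

**Counting.** Work on $\mathcal G$, and pass through $\mathcal T'$ in time order. Call $t$ a *centre* if $x_t$ is at distance at least $\Lambda_1\epsilon$ from the contexts of all earlier centres. Otherwise add $t$ to the cluster of an earlier centre within that distance.

For a non-centre $t$, let $t^-$ be the preceding member of its cluster, and put $z_t=x_t-x_{t^-}$. Then $\|z_t\|\le2\Lambda_1\epsilon$. Since $\Sigma_t\le\delta^2/4$, we have $z_t^\top\xi_t\ge\delta/2$. Each round appears in at most two of these differences, so
$$\sum_{\text{non-centres }i<t}(z_i^\top\xi_t)^2\le4\Sigma_t\le\delta^2.$$
By Proposition 3, there are at most $Cd\log\Lambda_1\le Cd\log L$ non-centres.

For each centre $t$ after the first, put $z_t=x_t-x_{t'}$, where $t'$ is a nearest earlier centre. Give $t$ *rank* $n\ge1$ if $\Lambda_n\epsilon\le\|z_t\|<\Lambda_n^2\epsilon$. If $t$ has rank $n$, then (6) applies to every earlier centre. Hence $z_t^\top\xi_t\ge\delta/2$ and, by (5),
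$$\sum_{i<t\text{ of rank }n}(z_i^\top\xi_t)^2\le CL\,\delta^2\Lambda_n^{-1/4}\le(\delta/2)^2\Lambda_n^{-1/8}.$$
Apply Proposition 3 with $a=\delta/2$, $b=a\Lambda_n^{-1/16}$ and $D=\Lambda_n^2\epsilon$. Both logarithms are of order $\log\Lambda_n$, so at most $Cd$ centres have rank $n$.

A rank can occur only if $\Lambda_n\le2S/\epsilon$, which leaves at most $C\log\ell\le C\log L$ ranks. Thus $|\mathcal T'|\le Cd\log L$ on $\mathcal G$. This proves (4) and the theorem. $\square$

**Remark 1.** Suppose $r=1$ and $T\ge d$. Present each context $\sqrt{d/T}\,e_i$, where $e_i$ is a coordinate vector, $\lfloor T/d\rfloor$ times. Reversing the sign of a coordinate $\theta_i$ with $|\theta_i|\in[1,2]$ changes the law of all the classes by Kullback–Leibler divergence at most 2. By the inequality (9) below, every policy then has regret $\Omega(\sqrt{dT})$, even with full feedback.

An intercept excludes this example. If every context has first coordinate 1, Theorem 1 holds for all $r>0$. Indeed, Assumption 1 was used only for Proposition 1 and to bound $|\alpha-1|$. The former now follows from $\|x_t\|\ge1$, and the latter from $1=\alpha+y_1$.

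## 3 The Cost of One-Sided Feedback

We now show that both the exponent and the iterated logarithm in Theorem 1 are attained.

**Theorem 2.** *Let Assumption 1 hold and $d\ge2$. There are context sequences, not depending on the policy, with the following properties.*

1. *If $T\ge Cd$, every policy has $BR(T,\varphi)\ge c\,d^{2/3}T^{1/3}$ on the first sequence.*
2. *If $T\ge\max(d^2,T_0)$, every policy with $Q\le d\exp((\log T)^{2/3})$ on the second sequence has*
$$BR(T,\varphi)\ge c\,T^{1/3}(d\log\log T)^{2/3}$$
*on it. This includes TS and traditional IDS.*

Together, Theorems 1 and 2 show that for $2\le d\le\log T$ and $T\ge T_0$,
$$BR^*(T,\varphi^{TS})\asymp BR^*(T,\varphi^{IDS})\asymp T^{1/3}(d\log\log T)^{2/3}.$$

The sequences consist of several nearly parallel drifts, run simultaneously. Choose an integer $J\ge1$ and a number $\Lambda\ge1$, with $\Lambda\ge2$ if $J>1$. Put
$$d'=\lfloor d/2\rfloor,\qquad n=\lfloor T/(d'J)\rfloor,\qquad\epsilon=n^{-1/3},\qquad a_j=\Lambda^{2^{j-1}}\epsilon.$$
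There are $d'$ consecutive blocks. Block $b$ has rounds $(k,j)\in\{1,\dots,n\}\times\{1,\dots,J\}$ in lexicographic order, with contexts
$$x_{k,j}=\Big(\frac12+\operatorname{sgn}(\tau)\frac{k}{4n}\Big)e_{2b-1}+a_je_{2b}.\tag{7}$$
Any remaining rounds have context zero. We call $j$ the *level* of the round.

With constant prior probability the levels cross the boundary in the order $1,2,\dots,J$. The relation $a_{j-1}^2=\epsilon a_j$ makes each level so much more sensitive to $\theta_{2b}$ that the earlier ones cannot locate its crossing. The later levels could do so, but they are still clearly unprofitable, and a policy with small $Q$ rarely tastes them. Each level therefore costs order $1/\epsilon$, and repeated squaring leaves room for order $\log\log T$ levels. Appendix D gives the proof.

The polynomial growth is due entirely to the feedback, as the next result shows. Its proof is in Appendix E.

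**Proposition 6.** *Let Assumption 1 hold and $T\ge2$. If $Y_t$ is revealed after every round, TS has Bayesian regret at most $Cd\log T$ on every sequence.*

## 4 Information Directed Sampling

Let $I_t$ be the posterior mutual information between $\theta^*$ and $Y_t$. Tunable IDS with parameter $\lambda>0$ chooses
$$p_t\in\operatorname*{argmin}_{p\in[0,1]}\ \big((1-p)\Delta_t(0)+p\Delta_t(1)\big)^2-\lambda pI_t.\tag{8}$$
Unlike traditional IDS, it responds to the size of $I_t$. Theorems 1 and 2 show that ignoring this size costs at most a factor $(\log(d\log T))^{2/3}$ in worst-case regret. Responding to it through (8) costs a power of $T$.

**Theorem 3.** *Let $x_t=e_1$ for all $t$. There are $\lambda_0,c>0$, depending only on $r$, such that for every $T$ tunable IDS has Bayesian regret at least $cT$ if $\lambda\le\lambda_0$, and at least $c\sqrt T$ if $\lambda>\lambda_0$.*

In particular, it does not help to choose $\lambda$ as a function of $T$. A small $\lambda$ can make the policy stop tasting permanently. A larger one makes it keep paying for information after the decision is clear. The proof is in Appendix F. This is a statement about growth in $T$, and does not conflict with the good performance that Grant and Leslie (2021) report at horizons up to 1000.

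## 5 Conclusion

Under a Gaussian prior and unequal error costs, the worst-case Bayesian regret of apple tasting has exponent $1/3$, while that of full-feedback classification is at most logarithmic. For TS and traditional IDS we have determined the rate up to constants whenever $2\le d\le\log T$.

Two gaps remain. We do not know whether the term $\log d$ in Theorem 1 is needed in much higher dimensions. Nor do we know whether some other policy avoids the iterated logarithm on all sequences. By Theorem 2, such a policy would have to taste clearly unprofitable items far more often than TS does.

## A Proofs of Propositions 1, 2 and 3

**Proposition 1.** The variable $x^\top\theta-\tau$ is $N(x^\top b-\tau,\|x\|^2)$. If $\|x\|\ge|\tau|/(8S)$, its density is bounded by $C$. Otherwise its mean is at distance at least $|\tau|/4$ from the interval $[-|\tau|/2,|\tau|/2]$. On that interval the density is then at most $\sup_{s>0}s^{-1}e^{-\tau^2/(32s^2)}\le C$. The claim is trivial for $\eta>|\tau|/2$. $\square$

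**Proposition 2.** We drop the subscript $t$, and all expectations are posterior expectations. The posterior is log-concave, and hence so is the law of $v$. We use three standard facts.

- The density of $v$ is at most $1/s$, and $\mathbb P(|v-m|\ge zs)\le e^{1-z}$ for $z\ge0$ (Lovász and Vempala, 2007, Lemmas 5.5 and 5.7).
- The mean residual life $\mathbb E(v-a\mid v>a)$ is non-increasing in $a$ (Bagnoli and Bergstrom, 2005).
- Under a density proportional to $e^{-U}$ with $\nabla^2U\succ0$, we have $\operatorname{Var}f\le\mathbb E[\nabla f^\top(\nabla^2U)^{-1}\nabla f]$ (Brascamp and Lieb, 1976, Theorem 4.1).

The last fact gives $s\le S$, since the Hessian is at least $I_d$.

*Part 1.* Let $q=\mathbb P(v>0)$ and $z=|m|/s$. By (1), TS has
$$\bar\Delta\le C\big((1-q)\mathbb Ev_++q\,\mathbb Ev_-\big).$$
Always $\mathbb E|v|\le|m|+s$. If $m\le0$, the tail bound gives $q\le e^{1-z}$ and $\mathbb Ev_+\le se^{1-z}$. Thus $\bar\Delta\le C(2+z)se^{-z}\le Cse^{-z/2}$. The case $m>0$ is symmetric.

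For the other bound we need $\mathbb Ev_+\le Cq(|m|+s)$. If $m>2s$, this holds because $q\ge3/4$. Otherwise take $a=m-2s\le0$. Then $\mathbb P(v>a)\ge3/4$, so
$$\mathbb Ev_+\le q\,\mathbb E(v-a\mid v>a)\le4qs.$$

Now consider IDS. If $\Delta(1)\le2\Delta(0)$, then $p=1$ and $\bar\Delta=\Delta(1)$. Otherwise $\bar\Delta=2\Delta(0)=2p(\Delta(1)-\Delta(0))$. In both cases $\bar\Delta\le2\min(\Delta(0),p\Delta(1))$. This is at most $Cp\,\mathbb E|v|$. It is also at most twice the regret of TS at the same posterior.

*Part 2.* Use linear coordinates $(v,y)$, where $y$ is the component of the parameter orthogonal to $x$. Let the posterior density be $e^{-U(v,y)}$, and the marginal density of $v$ be $e^{-W(v)}$. Differentiating twice and applying the third fact conditionally on $v$ gives
$$W''=\mathbb E(U_{vv}\mid v)-\operatorname{Var}(U_v\mid v)\ge\mathbb E\big(U_{vv}-U_{vy}U_{yy}^{-1}U_{yv}\mid v\big)=\mathbb E(w^{-2}\mid v).$$
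The last equality is the Schur complement formula. This calculation is also due to Brascamp and Lieb (1976).

Let $a$ and $b$ be the $1/8$ and $7/8$ quantiles of $v$. By Chebyshev's inequality both lie within $3s$ of $m$. If $W'(b)>0$, convexity gives $1/8\le e^{-W(b)}/W'(b)$. Hence $W'(b)\le8/s$, and similarly $W'(a)\ge-8/s$. It follows that
$$\mathbb E\big(w^{-2};\,a\le v\le b\big)\le\frac1s\int_a^bW''\le\frac{16}{s^2}.$$
Markov's inequality gives $\mathbb P(w<s/8,\ a\le v\le b)\le1/4$. Since $\mathbb P(a\le v\le b)=3/4$, the claim follows. $\square$

**Proposition 3.** Let $M_j=b^2I_d+\sum_{i<j}z_iz_i^\top$ and $\gamma=\log(1+a^2/b^2)$. Since $\zeta_j^\top M_j\zeta_j\le2b^2$, the Cauchy–Schwarz inequality gives $z_j^\top M_j^{-1}z_j\ge a^2/(2b^2)$. Each step therefore multiplies the determinant by at least $1+a^2/(2b^2)\ge e^{\gamma/2}$.

Bounding the final determinant through its trace, we find that $y=n\gamma/(2d)$ satisfies
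$$e^y\le1+\frac{2yD^2}{\gamma b^2}.$$
Now $e^y-1\ge ye^{y/2}$, and $\gamma b^2\ge\min(a,b)^2\log2$. Hence $y\le C\log(2+D/\min(a,b))$. $\square$

## B Proof of Proposition 4

Say that round $t$ has *scale* $k\ge1$ if $\delta_k/2<s_t\le\delta_k$ and $|m_t|\le8k\delta_k$. Only scales with $\delta_k<2S$ occur, so $k\le C\ell$. All sums below are over this range.

We first treat the rounds that have no scale. Proposition 1 implies $\mathbb Ee^{-|v_t|/\beta}\le C\beta$ for every $\beta>0$. By Jensen's inequality, $e^{-|m_t|/\beta}\le e\,\mathbb E_{t-1}e^{-|v_t|/\beta}$ whenever $s_t\le\beta$. Proposition 2(1) then gives
$$\bar\Delta_t\le\begin{cases}C\epsilon\,\mathbb E_{t-1}e^{-|v_t|/(2\epsilon)}&\text{if }s_t\le\epsilon,\\[2pt]C\delta_ke^{-2k}\,\mathbb E_{t-1}e^{-|v_t|/(4\delta_k)}&\text{if }\delta_k/2<s_t\le\delta_k\text{ and }|m_t|>8k\delta_k.\end{cases}$$
These rounds contribute at most $CT(\epsilon^2+\sum_k\delta_k^2e^{-2k})\le C\epsilon^2T$ to the regret.

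Let $\nu_k$ be the expected number of tasted rounds of scale $k$. By the other bound in Proposition 2(1),
$$BR(T,\varphi)\le C\epsilon^2T+C\sum_kk\delta_k\nu_k.$$
Given the history, $A_t$ is independent of $\theta^*$. Proposition 2(2) therefore yields
$$\nu_k\le2\,\mathbb EN(\delta_k/16,\,11k\delta_k).$$

Since $\sigma'(\tau+v)\ge ce^{-|v|}$, equation (2) lets us apply Proposition 3 with $a=\delta$ and $b^2=Ce^\eta$. This shows that
$$N(\delta,\eta)\le Cd\ell e^\eta\delta^{-2}\qquad\text{for }\epsilon/8\le\delta\le S,\ \eta>0.$$
Put $\bar\eta=|\tau|+S\sqrt{6\ell}$. The Gaussian tail bound gives $\mathbb P(|v_t|>\bar\eta)\le2\epsilon^3$. Thus
$$\nu_k\le Cd\ell\,e^{\min(11k\delta_k,\bar\eta)}\delta_k^{-2}+4\epsilon^3T.$$

We now sum this estimate against $k\delta_k$.

- The terms $4\epsilon^3T$ contribute at most $C\ell\epsilon^3T\le C\epsilon^2T$.
- Scales with $11k\delta_k>1$ have $\delta_k\ge c/\ell$. They contribute at most $Cd\ell^4e^{\bar\eta}\le Cd/\epsilon$.
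- Every other scale contributes at most $Cd\ell k2^{-k}/\epsilon$.

Summing over all $k$ proves part 1. For part 2, use this estimate only when $2^k>\ell^2$, where the last contributions sum to at most $Cd/\epsilon$. For the remaining scales $11k\delta_k\le\ell^3\epsilon$, so $\nu_k\le2\mathbb EN(\delta_k/16,\ell^3\epsilon)$.

For part 3, the conditional contribution of round $t$ to $Q$ is at most $C\bar\Delta_t$, by (1). It is also at most $p_t(m_t^2+s_t^2)$. Use the first bound for rounds with no scale and the second for the others. Taking $\epsilon=T^{-1/2}$ gives
$$Q\le C\epsilon^2T+C\sum_kk^2\delta_k^2\nu_k\le Cd\ell^4e^{\bar\eta}\le d\exp(C\sqrt{\log T}).\qquad\square$$

## C Proof of Proposition 5

We peel off disjoint layers so that some survive later deletions, a device familiar from graph sparsification (Nagamochi and Ibaraki, 1992). The claim is vacuous for $d=1$, so let $d\ge2$.

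Take an orthonormal basis of $x_t^\perp$, and let $e$ range over its members and their negatives. Let $\mathcal I_e$ be the set of marked $i<t$ with $x_i^\top e\ge\Lambda\epsilon/\sqrt d$. Every marked $i<t$ with $\operatorname{dist}(x_i,\mathbb Rx_t)\ge\Lambda\epsilon$ belongs to some $\mathcal I_e$.

Fix $e$, and condition on the component of $\theta^*$ orthogonal to $e$. This fixes $v_t$, while $h=e^\top\theta^*$ remains standard normal. For $i\in\mathcal I_e$ we can write
$$v_i=(x_i^\top e)(h-h_i),$$
where the numbers $h_i$ are now fixed. Put $\beta=\eta\sqrt d/(\Lambda\epsilon)$, so that $\beta\le L^4/\Lambda\le1$. If $|v_i|\le\eta$, then $|h-h_i|\le\beta$.

For each integer $g$, list the rounds $i\in\mathcal I_e$ with $h_i\in[g-1,g+2]$ in increasing order of $h_i$, breaking ties by index. Pass through the list, keeping each round that is not controlled by those already kept in this pass. The kept rounds form a *layer*. Remove the layer from the list and repeat, making $\lceil\sqrt\Lambda\rceil$ passes in all.

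Suppose round $i$ is kept, and let $E$ be the set kept before it in the same pass. Since $E$ does not control $i$, there is a vector $\zeta$ with
$$\epsilon^4\|\zeta\|^2+\sum_{j\in E}(x_j^\top\zeta)^2=\epsilon^4,\qquad x_i^\top\zeta>\epsilon^2.$$
By Proposition 3 with $a=b=\epsilon^2$, each layer has at most $Cd\ell\le CL$ members.

Call $h\in[g,g+1)$ *bad* if it is within $\beta$ of $h_j$ for some $j$ in a layer built for $g$. With $\phi$ the standard normal density,
$$\mathbb P(h\text{ is bad})\le\sum_{g\in\mathbb Z}2\beta\lceil\sqrt\Lambda\rceil\,CL\sup_{[g,g+1]}\phi\le CL^5\Lambda^{-1/2}.$$
Let $\mathcal B_{t,\Lambda}$ be the union of these events over the at most $2L$ choices of $e$. It has the stated conditional probability.

Finally, suppose $h\in[g,g+1)$ is not bad, and let $i\in\mathcal I_e$ have $|v_i|\le\eta$. Then $i$ is in the list for $g$ but in none of its layers. So $i$ is controlled by the part of each layer that precedes it in the list. Any $j$ in such a part has $g-1\le h_j\le h_i\le h+\beta$ and $|h_j-h|>\beta$. Hence $0<h-h_j\le2$, which gives $0<v_j\le2S$. $\square$

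## D Proof of Theorem 2

Consider the sequence (7), and suppose $a_J\le c_0$ for a sufficiently small constant $c_0$. All contexts then have norm at most 1.

Fix a block $b$ and a level $j$. For a fixed parameter $\theta$, let $R(\theta)$ be the expected regret on the level-$j$ rounds of this block. Let $Q_b(\theta)$ be the expected contribution of the whole block to $Q$. Write $\bar R$ and $\bar Q_b$ for their prior means.

Let $F$ be the set of parameters satisfying
$$y:=\operatorname{sgn}(\tau)\Big(\frac{\tau}{\theta_{2b-1}}-\frac12\Big)\in\Big[\frac1{16},\frac3{16}\Big],\qquad\theta_{2b}\in[-2,-1].$$
It has prior probability at least $c$. For $\theta\in F$ we have $c\le|\theta_{2b-1}|\le C$, and the margins in the block are
$$v_{k,i}=|\theta_{2b-1}|\Big(\frac k{4n}-y\Big)+a_i\theta_{2b}.$$
Each level thus rises from below $-c$ to above $c$, in equal steps of order $1/n$. The *window* of level-$j$ rounds with $v_{k,j}\in[-2\epsilon/3,-\epsilon/3]$ contains at least $c\epsilon n=c/\epsilon^2$ rounds.

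Compare $\theta$ with $\tilde\theta=\theta+(\epsilon/a_j)e_{2b}$. This raises the margins at level $i$ of the block by $\epsilon a_i/a_j$, and leaves all other blocks unchanged. Under $\tilde\theta$, every round in the window has margin at least $\epsilon/3$.

Let $K(\theta)$ be the Kullback–Leibler divergence from the law of the history under $\theta$ to its law under $\tilde\theta$, up to the end of the window. Bernoulli laws whose logits differ by $u$ have divergence at most $u^2/8$. By the chain rule,
$$K(\theta)\le\mathbb E_\theta\sum_{(k,i)}A_{k,i}\,(\epsilon a_i/a_j)^2,$$
where the sum is over the rounds of the block up to the end of the window. For all these rounds $v_{k,j}\le-\epsilon/3$ and $v_{k,i}=v_{k,j}+(a_i-a_j)\theta_{2b}$. We divide them into three groups.

1. *Rounds with $i=j$.* Each tasting incurs regret at least $c\epsilon$. These rounds contribute at most $C\epsilon R(\theta)$.
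2. *Rounds with $i\ne j$ and $v_{k,i}\le-a_i/2$.* This includes all rounds with $i>j$, because then $a_i\ge2a_j$. Since $a_j\ge\Lambda\epsilon$, these rounds contribute at most $4Q_b(\theta)/\Lambda^2$.
3. *The remaining rounds.* These have $i<j$ and $-a_j\le v_{k,i}\le2a_j$, so there are at most $Cna_j$ of them at each level. They contribute at most
$$Cna_j\,\frac{\epsilon^2}{a_j^2}\sum_{i<j}a_i^2\le C\frac{a_{j-1}^2}{\epsilon a_j}=C.$$

Hence $K(\theta)\le C(1+\epsilon R(\theta)+Q_b(\theta)/\Lambda^2)$. The last term is absent when $J=1$.

The Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2) states that for probability measures $P,P'$ and any event $E$,
$$P(E)+P'(E^c)\ge\tfrac12e^{-KL(P\|P')}.\tag{9}$$
Apply it to the event that at least half of the window is tasted. This gives
$$R(\theta)+R(\tilde\theta)\ge\frac c\epsilon\,e^{-K(\theta)}.$$

Now average over the prior conditioned on $F$. The map $\theta\mapsto\tilde\theta$ is a translation, and on $F$ it increases the prior density because $\epsilon/a_j\le1$. The average of the left side is therefore at most $C\bar R$. By Jensen's inequality,
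$$\epsilon\bar R\ge c\exp\big(-C(1+\epsilon\bar R+\bar Q_b/\Lambda^2)\big),$$
again without the last term when $J=1$. It follows that $\bar R\ge c/\epsilon$ if either $J=1$ or $\bar Q_b\le6\Lambda^2$.

If $Q\le d\Lambda^2$, the latter condition holds for at least half of the blocks, since $d\le3d'$. Summing over those blocks and all levels, we conclude that if $J=1$ or $Q\le d\Lambda^2$, then
$$BR(T,\varphi)\ge cd'J/\epsilon\ge cT^{1/3}(dJ)^{2/3}.$$

For part 1, take $J=\Lambda=1$. The requirement $a_1\le c_0$ holds when $T\ge Cd$.

For part 2, take $\Lambda=\exp((\log T)^{2/3})$ and $J=\lfloor\frac16\log_2\log T\rfloor$. When $T\ge\max(d^2,T_0)$, we have $n\ge T^{1/3}$, and so
$$a_J\le\exp\big((\log T)^{5/6}\big)\,T^{-1/9}\le c_0.$$
TS and traditional IDS satisfy the condition on $Q$ by Proposition 4(3). $\square$

## E Proof of Proposition 6

Proposition 2 holds under full feedback, with every $A_i$ in $H_t$ replaced by 1. Let $\psi(w,v)=\min(w,w^3/v^2)$ and $z=|m_t|/s_t$. On the event in Proposition 2(2), $\psi(w_t,v_t)\ge cs_t/(z+3)^2$. Proposition 2(1) then gives
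$$\bar\Delta_t\le C\,\mathbb E_{t-1}\psi(w_t,v_t).$$

Put $V_t=I_d+\sum_{i<t}x_ix_i^\top$, $y=V_t^{-1}x_t$ and $\omega_t^2=x_t^\top y$. All three are deterministic, and
$$x_t=y+\sum_{i<t}(x_i^\top y)x_i,\qquad\omega_t^2=\|y\|^2+\sum_{i<t}(x_i^\top y)^2.$$
Take the inner product of the first identity with $\xi_t$. Using Cauchy–Schwarz, equation (2) and $\sigma'(u)\ge e^{-|u|}/4$, we obtain
$$\frac{w_t^2}{\omega_t^2}\le4\sum_{i=0}^{t-1}\gamma_ie^{|x_i^\top\theta^*|}.$$
Here $x_0=0$, and the $\gamma_i$ are deterministic non-negative weights summing to one. By convexity,
$$\psi(w_t,v_t)\le\max(1,w_t/\omega_t)^3\,\psi(\omega_t,v_t)\le8\sum_i\gamma_i\big(e^{3x_i^\top\theta^*/2}+e^{-3x_i^\top\theta^*/2}\big)\psi(\omega_t,v_t).$$

Each exponential factor turns the prior into at most a constant multiple of $N(\pm3x_i/2,I_d)$. Under any of these laws, Proposition 1 gives
$$\mathbb E\psi(\omega_t,v_t)=\omega_t\int_0^1\mathbb P\big(|v_t|\le\omega_t/\sqrt u\big)\,du\le C\omega_t^2.$$
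Since $\omega_t\le S$, the regret is at most
$$C\sum_t\omega_t^2\le C\sum_t\log(1+\omega_t^2)=C\log\det V_{T+1}\le Cd\log T.\qquad\square$$

## F Proof of Theorem 3

All rounds share the margin $v=\theta_1^*-\tau$. Write $BR$ for the Bayesian regret of tunable IDS.

**Small $\lambda$.** After $n$ tastings that all reveal class 0, the posterior density of $\theta_1^*$ is proportional to $\phi(u)(1-\sigma(u))^n$. Its mass moves to $-\infty$ as $n$ grows. Hence there is a least $n_0\ge0$ at which $\Delta(1)>\Delta(0)$.

Before this state is reached, the objective in (8) is strictly decreasing in $p$, so the policy tastes with probability one. The state is therefore reached after $n_0$ rounds with a positive probability that does not depend on $\lambda$. Let $I$ be the information gain in this state, and define
$$\lambda_0=2\Delta(0)\big(\Delta(1)-\Delta(0)\big)/I>0.$$
For $\lambda\le\lambda_0$, the unique minimiser of (8) there is $p=0$. The posterior then never changes, and each later round incurs regret $\Delta(0)>0$. The first round also has regret bounded away from zero, so $BR\ge cT$ for all $T$.

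**Large $\lambda$.** Let $\lambda>\lambda_0$. If $p_t<1$, the derivative of the objective in (8) at $p_t$ is non-negative, that is,
$$2\bar\Delta_t\big(\Delta_t(1)-\Delta_t(0)\big)\ge\lambda I_t.$$
If $p_t=1$, then $\bar\Delta_t=\Delta_t(1)$. Since $\Delta_t(1)\le1$, in both cases
$$\bar\Delta_t\ge\min\big(\Delta_t(1),\,\lambda_0I_t/2\big).$$

Let $F=\{-2\le v\le-1\}$, and let $N$ be the total number of tastings. On $F$ each tasting incurs regret at least $c$. By Markov's inequality, $\mathbb P(N\le C\,BR\mid F)\ge3/4$. Also, for each $t$, conditioning on the history shows that
$$\mathbb P\big(F\cap\{\mathbb P_{t-1}(F)<\mathbb P(F)/4\}\big)\le\mathbb P(F)/4.$$
So with probability at least $\mathbb P(F)/2$, the posterior in round $t$ gives $F$ mass at least $c$ and is based on at most $C\,BR$ observations.

For such a posterior, $\Delta_t(1)\ge c$. Its negative log-density has second derivative at most $1+C\,BR$, so the density is at most $C\sqrt{1+BR}$. The slope of $\sigma(\tau+v)$ is bounded below on $F$. Hence, for any fixed number, at least half of the posterior mass of $F$ has $\sigma(\tau+v)$ at distance at least $c/\sqrt{1+BR}$ from that number. Pinsker's inequality now gives
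$$I_t\ge2\operatorname{Var}_{t-1}\sigma(\tau+v)\ge\frac c{1+BR}.$$

Summing over $t$ yields $BR\ge cT/(1+BR)$, and therefore $BR\ge c\sqrt T$. $\square$
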